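\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,float,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{The optimal number of linear optimizations for maximizing a multilinear DR-submodular function over a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be the multilinear extension of a non-negative, possibly non-monotone, submodular function on $n$ elements, and let $P\subseteq[0,1]^n$ be a convex set that contains the origin but need not be down-closed. \citet{DLWXZ} bound the number of Frank-Wolfe iterations for a $(\frac14-\eps)$-approximation by $e^{O(\sqrt{n^3/\eps})}$, and later work makes this polynomial. We show that, when $P$ is accessed by linear optimization, the optimal number of calls is $\Theta(\sqrt{n/\eps})$ for all $\frac{\ln^2 n}{n}\le\eps\le\frac15$. Our algorithm is deterministic, needs no smoothness constant, and evaluates two exact gradients per call, at points of the cube that may be infeasible. Our lower bound applies to every randomized algorithm that succeeds with probability $\frac12$, even if $F$ is known in full. Both bounds extend to the ratio $\frac{1-h}{4}$ for a given starting point of fixed maximum norm $h<1$. Exceeding that ratio by a constant takes exponentially many calls, already for one explicit quadratic.
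\end{abstract}

\section{Introduction}
We ask how many linear optimizations over $P$ are needed to approximate
\[
F^*=F(x^*)=\max_{x\in P}F(x).
\]
Our setting is the following.
\begin{enumerate}[(i)]
\item $P\subseteq[0,1]^n$ is compact and convex, and a point $x^\circ\in P$ with $\|x^\circ\|_\infty=h<1$ is given. The basic case is $x^\circ=\zero$. We regard $h$ as fixed, and implicit constants may depend on it.
\item $F$ is the multilinear extension of a non-negative submodular set function. Equivalently, $F:[0,1]^n\to\mathbb{R}_{\ge0}$ is affine in each coordinate and DR-submodular:
\[
x\le y\ \Longrightarrow\ \nabla F(x)\ge\nabla F(y).
\]
\item $\nabla F$ can be evaluated exactly anywhere in the cube.
\item $P$ is accessed only through an oracle that receives $w\in\mathbb{R}^n$ and returns some maximizer of $\ip{w}{\cdot}$ over $P$. We write $T$ for the number of calls to this oracle. A Frank-Wolfe iteration makes one call.
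\end{enumerate}

Earlier guarantees for general convex sets are stated for $L$-smooth DR-submodular functions, in the form $F(x)\ge\alpha F^*-\beta$. \citet{DTST} obtain $\alpha=\frac{1-h}{3\sqrt3}$. \citet{DLWXZ} raise this to $\alpha=\frac{1-h}{4}$ with $\beta=O(nL/\ln^2T)$. For multilinear extensions they substitute $L=O(n^2)F^*$ and arrive at the ratio $\frac14-\eps$ after $e^{O(\sqrt{n^3/\eps})}$ iterations. It is this corollary whose limit we determine.

\citet{Du} gives a polynomial-time algorithm with the same ratio. In the version of \citet[Theorem 3.1]{MF},
\[
\alpha=\frac{1-h}{4}-O\Big(\frac1T\Big),\qquad \beta=O\Big(\frac{LD^2}{T}\Big),
\]
where $D$ is the diameter of $P$. The same substitution now gives $O(n^3/\eps)$ iterations. No better estimate of $L$ can bring this bound below order $n^2/\eps$, as the set function $\min\{|R|,1\}$ on the whole cube shows. \citet{MF} also prove, with the symmetry gap method of \citet{V}, that $\frac{1-h}{4}$ cannot be improved in sub-exponential time. Their instances hide the objective and have an explicit feasible set, so they do not bound the number of linear optimizations. For down-closed sets, \citet{AD} obtain a multiplicative guarantee free of $L$ with polynomially many calls.

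We determine the rate at which $\frac{1-h}{4}$ can be approached. Let $\alpha(n,T)$ be the supremum of the ratios that a randomized algorithm with $T$ calls can reach, with probability at least $\frac12$, on every instance satisfying (i)--(iv). For a constant $c=c(h)>0$ we prove
\begin{equation}\label{eq:main}
\alpha(n,T)=\frac{1-h}{4}-\Theta\Big(\frac{n}{T^2}\Big)\qquad\text{for }\sqrt n\le T\le\frac{cn}{\ln n}.
\end{equation}
We also show that $\alpha(n,T)\le 8T/\sqrt n$. Hence $\Theta(\sqrt{n/\eps})$ calls are necessary and sufficient for the ratio $\frac{1-h}{4}-\eps$ whenever $\frac{\ln^2n}{n}\le\eps\le\frac{1-h}{5}$. Above the threshold, the ratio $\frac{1-h}{4}+\eps$ takes $e^{\Omega(\eps^2n)}$ calls for every fixed $0<\eps\le 1-h$. All these lower bounds allow the algorithm to know $F$ and to compute without limit.

The algorithm behind (\ref{eq:main}) uses the additive update of continuous greedy \citep{CCPV}, and we analyze it with a Lyapunov function, as \citet{DLWXZ} do. Its new feature is that positive partial derivatives are read at a point ahead of the iterate. The lower bound draws on two known ideas. One is the directed cut instance of \citet{V}. The other is that few calls yield sparse solutions, which underlies the lower bounds of \citet{J} and \citet{L} for convex minimization. A known objective with a hidden feasible set is also used in that area by \citet{P}. To make the two ideas work together we hide the optimum behind random decoys, which look at least as good to a linear function but lose value in sparse combinations.

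Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:hard} gives the lower bounds, and Section~\ref{sec:concl} discusses what remains open.

\section{The look-ahead Frank-Wolfe algorithm}\label{sec:alg}
Minima, products ($\odot$) and the parts $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$ are taken coordinatewise. The vector $a_I$ agrees with $a$ on $I$ and is zero elsewhere. Put
\[
K=\frac{2}{1-h}\ge2,\qquad t_j=\frac h2+\frac{j^2}{2T^2},\qquad \gamma_j=t_{j+1}-t_j=\frac{2j+1}{2T^2}.
\]

\begin{algorithm}[H]
\caption{Look-ahead Frank-Wolfe algorithm}\label{alg}
\begin{algorithmic}[1]
\State $x_0=x^\circ/2$
\For{$j=0,1,\ldots,T-1$}
\State $\hat x_j=\min\{t_{j+1}\one,\ x_j/(1-t_{j+1})\}$ \Comment{look-ahead point}
\State $w_j=\nabla F(\hat x_j)^+-\nabla F(x_j)^-$
\State $v_j\in\arg\max_{v\in P}\ip{w_j}{v}$
\State $x_{j+1}=x_j+\gamma_jv_j$
\EndFor
\State \textbf{return} $x_T$
\end{algorithmic}
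\end{algorithm}

We record three properties.
\begin{enumerate}[(1)]
\item The step sizes increase, are at most $1/T$, and add up to $\frac12$. So $x_T\in P$.
\item The iterates increase, $x_j\le t_j\one$, and $t_T=1-1/K$.
\item We have $x_j\le\hat x_j$, and so $\nabla F(\hat x_j)\le\nabla F(x_j)$. In each coordinate, at most one of the two terms of $w_j$ is non-zero.
\end{enumerate}

\subsection{Analysis}
\subsubsection{Three lemmas}
A DR-submodular function is concave along non-negative directions, so
\begin{equation}\label{eq:conc}
\ip{\nabla F(b)}{b-a}\le F(b)-F(a)\le\ip{\nabla F(a)}{b-a}\qquad(a\le b).
\end{equation}
We also use a standard consequence of non-negativity \citep[cf.][Lemma 3.5]{FNS}. For $a,b\in[0,1]^n$ and $\rho\in[0,1]$,
\begin{equation}\label{eq:scale}
F(a)\ge\rho F(b)\quad\text{if}\quad \rho b\le a\le b\quad\text{or}\quad\rho(\one-b)\le\one-a\le\one-b.
\end{equation}
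Indeed, in both cases $a=\rho b+(1-\rho)b'$ for a point $b'$ of the cube comparable with $b$, and $F(b')\ge0$.

The first lemma shows that $w_j$, although smaller than $\nabla F(x_j)$, still certifies enough progress.

\begin{lem}\label{lem:ahead}
For every $j$,
\[
\ip{w_j}{v_j}\ge(1-t_{j+1})F^*-\frac{F(x_j)}{1-t_{j+1}}.
\]
\end{lem}
\begin{proof}
Write $s=t_{j+1}$ and drop the index $j$. Let $B=\{i:\partial_iF(x)<0\}$. Then $w=\nabla F(x)$ on $B$, and $w=\nabla F(\hat x)^+$ on its complement $\bar B$. Define
\[
a=x+(1-s)x^*_B,\qquad b=\hat x+(\one-\hat x)\odot x^*_B,\qquad b'=\hat x+(\one-\hat x)\odot x^*.
\]
Since $\one-b'=(\one-\hat x)\odot(\one-x^*)$ and $\hat x\le s\one$, (\ref{eq:scale}) gives $F(b')\ge(1-s)F^*$. Since $b\ge\hat x$ and $\zero\le b'-b\le x^*_{\bar B}$, (\ref{eq:conc}) gives
\[
F(b')-F(b)\le\ip{\nabla F(\hat x)}{b'-b}\le\ip{w}{x^*_{\bar B}}.
\]
Finally, $(1-s)\hat x\le x\le\hat x\le s\one$ implies $(1-s)b\le a\le b$. Therefore
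\[
(1-s)F(b)\overset{(\ref{eq:scale})}{\le}F(a)\overset{(\ref{eq:conc})}{\le}F(x)+(1-s)\ip{w}{x^*_B}.
\]
The three bounds combine to $(1-s)F^*\le F(x)/(1-s)+\ip{w}{x^*}$, and $\ip{w}{x^*}\le\ip{w}{v}$.
\end{proof}

Below $\hat x_j$, the positive entries of $w_j$ underestimate the partial derivatives. They can mislead us only on the \emph{overshoot}
\[
e_j=(x_{j+1}-\hat x_j)^+,\qquad \zero\le e_j\le\gamma_jv_j.
\]
The quadratic time grid keeps the total overshoot small.

\begin{lem}\label{lem:over}
$\sum_{j=0}^{T-1}\gamma_j\|e_j\|_1\le 2n/T^2$.
\end{lem}
\begin{proof}
Fix a coordinate $i$ that overshoots, and let $J$ be the last index with $e_{J,i}>0$. As $x_{J+1,i}\le t_{J+1}$, we must have $(1-t_{J+1})x_{J+1,i}>x_{J,i}$. Thus $t_{J+1}x_{J+1,i}<x_{J+1,i}-x_{J,i}\le\gamma_J$, and
\[
\sum_{j\le J}\gamma_je_{j,i}\le\gamma_J\sum_{j\le J}\gamma_jv_{j,i}\le\gamma_Jx_{J+1,i}\le\frac{\gamma_J^2}{t_{J+1}}\le\frac{(2J+1)^2}{2T^2(J+1)^2}\le\frac{2}{T^2}.
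\]
Now sum over $i$.
\end{proof}

The next lemma takes the place of smoothness. It is our only use of multilinearity.

\begin{lem}\label{lem:multi}
Let $\zero\le z\le(1-1/K)\one$ and $\zero\le e\le\gamma\one$ with $K\gamma\le1$. Suppose that $\partial_iF(z)\ge0$ whenever $e_i>0$. If $\min\{1,K\gamma+K\|e\|_1\}\le\eta\le1$, then
\[
F(z+e)\ge(1-K\gamma\eta)F(z)+(1-\eta)\ip{\nabla F(z)}{e}.
\]
\end{lem}
\begin{proof}
Let $q_i=e_i/(1-z_i)\le Ke_i\le K\gamma$, so that $z_i+e_i=(1-q_i)z_i+q_i$. Let $z^{(i)}$ have coordinates $z_l$ for $l<i$, $1$ for $l=i$, and $z_l+e_l$ for $l>i$. Expanding $F$ in the coordinates $1,\ldots,n$ in turn gives
\[
F(z+e)=\Big(1-\sum_ip_i\Big)F(z)+\sum_ip_iF(z^{(i)}),\qquad p_i=q_i\prod_{l<i}(1-q_l).
\]
Compare $z^{(i)}$ with the point obtained from $z$ by raising only coordinate $i$ to $1$. By (\ref{eq:scale}),
\[
F(z^{(i)})\ge(1-K\gamma)\big(F(z)+(1-z_i)\partial_iF(z)\big).
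\]
The claim follows because $\sum_ip_i\le\min\{1,K\|e\|_1\}\le\eta$ and $(1-K\gamma)\prod_{l<i}(1-q_l)\ge1-\eta$.
\end{proof}

\subsubsection{Bounding the loss of the Lyapunov function in one step}
Define
\[
E_j=\frac{F(x_j)}{1-t_j}-t_jF^*,\qquad \nu_j=\|\nabla F(x_j)^-\|_1.
\]
We claim that
\begin{equation}\label{eq:bounded}
F(x_j)\le KF^*,\qquad 0\le\nu_0\le\nu_1\le\cdots\le\nu_T\le KF^*.
\end{equation}
The first bound holds because $F^*\ge F(x_T)\ge F(x_j)/K$ by (\ref{eq:scale}). The $\nu_j$ increase because the iterates do. For the last bound, add $1/K$ to every coordinate of $x_T$ with a negative partial derivative. The new point is in the cube, so (\ref{eq:conc}) gives $0\le F(x_T)-\nu_T/K$.

\begin{lem}\label{lem:lyap}
If $T\ge K$, then
\[
E_{j+1}-E_j\ge-K^4\big(3\gamma_j^2+2\gamma_j\|e_j\|_1\big)F^*-K\gamma_j(\nu_{j+1}-\nu_j).
\]
\end{lem}
\begin{proof}
Drop the index $j$ from $x_j,\hat x_j,w_j,v_j,e_j,\gamma_j$, and note that $K\gamma\le1$. Put
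\[
s=t_{j+1},\quad d=\gamma v,\quad I=\{i:w_i>0\},\quad\eta=\min\{1,K\gamma+K\|e\|_1\},\quad\mu=\nu_{j+1}-\nu_j.
\]
We first move the coordinates in $I$. The point $z=x+d_I-e_I$ satisfies $x\le z\le\hat x$, so $\nabla F(z)\ge w>0$ on $I$. By (\ref{eq:conc}), $F(z)\ge F(x)+\ip{w}{d_I-e_I}$. Lemma~\ref{lem:multi}, applied to $z$ and $e_I$, yields
\begin{align*}
F(x+d_I)&\ge(1-K\gamma\eta)\big(F(x)+\ip{w}{d_I-e_I}\big)+(1-\eta)\ip{w}{e_I}\\
&\overset{(\ref{eq:bounded})}{\ge}F(x)+(1-\eta)\ip{w}{d_I}-K^2\gamma\eta F^*.
\end{align*}
On the complement $\bar I$ we have $w=-\nabla F(x)^-$. Hence
\begin{align*}
F(x_{j+1})-F(x+d_I)&\overset{(\ref{eq:conc})}{\ge}-\ip{\nabla F(x_{j+1})^-}{d_{\bar I}}\ \ge\ \ip{w}{d_{\bar I}}-\gamma\mu\\
&\overset{(\ref{eq:bounded})}{\ge}(1-\eta)\ip{w}{d_{\bar I}}-K\gamma\eta F^*-\gamma\mu.
\end{align*}
Add the two estimates and apply Lemma~\ref{lem:ahead}, whose right-hand side is at most $F^*$. Since $K^2+K+1\le2K^2$,
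\[
F(x_{j+1})-F(x)\ge\gamma\Big((1-s)F^*-\frac{F(x)}{1-s}\Big)-2K^2\gamma\eta F^*-\gamma\mu.
\]
Using $1-s\ge1/K$, we obtain
\begin{align*}
E_{j+1}-E_j&=\frac{F(x_{j+1})-F(x)}{1-s}+\frac{\gamma F(x)}{(1-s)(1-t_j)}-\gamma F^*\\
&\ge-\frac{\gamma^2F(x)}{(1-s)^2(1-t_j)}-2K^3\gamma\eta F^*-K\gamma\mu.
\end{align*}
The first term is at least $-K^4\gamma^2F^*$, and $\eta\le K\gamma+K\|e\|_1$.
\end{proof}

\subsubsection{The ratio after $T$ calls}
\begin{thm}\label{thm:upper}
Under (i)--(iv), Algorithm~\ref{alg} makes $T$ calls and $2T$ gradient evaluations, and returns $x_T\in P$ with
\[
F(x_T)\ge\Big(\frac{1-h}{4}-\frac{2K^3}{T}-\frac{4K^3n}{T^2}\Big)F^*.
\]
For $\eps\ge1/n$, the choice $T=\lceil4K^3\sqrt{n/\eps}\,\rceil$ gives the ratio $\frac{1-h}{4}-\eps$.
\end{thm}
\begin{proof}
If $T<K$ the coefficient is negative and there is nothing to prove. Otherwise, sum Lemma~\ref{lem:lyap} over $j$. By $\gamma_j\le1/T$, $\sum_j\gamma_j=\frac12$, Lemma~\ref{lem:over} and (\ref{eq:bounded}),
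\[
KF(x_T)-\frac{F^*}{2}\ge E_T-E_0\ge-\Big(\frac{3K^4}{2T}+\frac{4K^4n}{T^2}+\frac{K^2}{T}\Big)F^*.
\]
Divide by $K$ and use $K\le K^3/2$. For the stated $T$, each error term is at most $\eps/2$, because $\sqrt{\eps/n}\le\eps$.
\end{proof}

\section{The hard instances}\label{sec:hard}
We say that \emph{$T$ calls cannot beat $\alpha$} if there is one function $F$ satisfying (ii) with the following property. For every randomized algorithm that makes at most $T$ calls, there is a polytope $P$ with a starting point and an oracle, as in (i) and (iv), on which with probability at least $0.99$ the output is infeasible or has value at most $\alpha F^*$. Algorithms are assumed measurable. We draw $P$ at random, so by averaging it suffices to treat deterministic algorithms.

The main construction is for $\sqrt n\le T\le cn/\ln n$, where $c=c(h)>0$ is sufficiently small. Set
\[
k=4\Big\lceil\frac{64}{1-h}\Big\rceil,\qquad\theta=\frac1k\le\frac{1-h}{256},\qquad\Lambda=2^{10}k^2,\qquad M=1000\,T.
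\]
Let $g$ be the largest multiple of $k$ that is at most $n/(4\Lambda T)$. Let $N$ be the smallest multiple of $g$ that is at least $\Lambda T$. Then
\begin{equation}\label{eq:par}
\frac{\ln n}{8\Lambda c}\le\frac{n}{8\Lambda T}\le g\le T,\qquad \Lambda T\le N\le2\Lambda T.
\end{equation}

\paragraph{The objective.} Let $A$ be the disjoint union of $N$ \emph{groups} $A_1,\ldots,A_N$ of size $g$. We write points as
\[
x=(u,y,\tau)\in[0,1]^A\times[0,1]^N\times[0,1]^{M+2},
\]
and call $\tau$ the \emph{tag}. This uses at most $2Ng\le n$ coordinates. Unused coordinates are zero on $P$. Define
\[
F(x)=\sum_{l=1}^N(1-y_l)\,C_l(u),\qquad C_l(u)=1-\prod_{i\in A_l}(1-u_i).
\]
This function is non-negative and multilinear, and its mixed second derivatives are non-positive. The starting point is $x^\circ=(\zero,h\one,\zero)$.

\paragraph{Prizes and decoys.} Arrange the groups in $g$ rows of $N/g$ groups, so that each row has $N$ elements of $A$. A \emph{seed} $\omega=(O,\pi,\tau)$ has three independent parts. The set $O$ takes one uniform element from each row, independently. The index $\pi\in[N]$ and the tag $\tau\in[0,1]^{M+2}$ are uniform. Let $S\subseteq[N]$ index the $g$ groups that meet $O$. The \emph{prize} of the seed is
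\[
p(\omega)=\big(\tfrac13\one_O,\ \one-\one_S,\ \tau\big),\qquad F(p(\omega))=\frac g3.
\]
Its \emph{decoy} $Q(\omega)$ is the polytope of all points $\big(\tfrac13(\xi+\zeta+\chi),\ \one-\one_S,\ \tau\big)$ with
\begin{align*}
&\zero\le\xi\le\one_{A_\pi},&&\|\xi\|_1=g/4,\\
&\zero\le\zeta\le\one_O,&&\|\zeta\|_1=\theta g,\\
&\zero\le\chi\le\tfrac{2}{\theta N}\one,&&\|\chi\|_1=(\tfrac34-\theta)g.
\end{align*}
It lies in the cube because $\theta N\ge2$.

\paragraph{The feasible set.} Draw independent seeds $\omega_0,\ldots,\omega_M$, and write $O_a,S_a,\pi_a$ for the data of $\omega_a$. Let
\[
P^-=\conv\big(\{x^\circ\}\cup Q(\omega_1)\cup\cdots\cup Q(\omega_M)\big),\qquad P=\conv\big(P^-\cup\{p(\omega_0)\}\big).
\]
The oracle for $P^-$ returns the lexicographically largest maximizer, which is a vertex. The oracle for $P$ returns the prize $p(\omega_0)$ if it is strictly better than all of $P^-$, and otherwise answers as for $P^-$. Every point of $P$ has average $y$-coordinate at least $\min\{h,1-g/N\}=h$, so no starting point has smaller norm than $x^\circ$.

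\subsection{Analysis}
\subsubsection{Three lemmas}
The tags prevent an algorithm from guessing feasible points.

\begin{lem}\label{lem:tag}
Let $R_1,\ldots,R_m$ be fixed polytopes, and let $\tau_1,\ldots,\tau_m$ be independent and uniform on $[0,1]^{m+1}$. Let the feasible set be the convex hull of the pieces $R_a\times\{\tau_a\}$ and a fixed point $x^\circ$ with tag $\zero$. Suppose that every oracle answer is $x^\circ$ or a vertex of a piece. Then, almost surely, a feasible output lies in the convex hull of $x^\circ$ and the pieces that contain an answer.
\end{lem}
\begin{proof}
Label an answer either by $x^\circ$ or by an index $a$ and a vertex of $R_a$. There are finitely many sequences of at most $T$ labels. Fix one, and let $J$ be the set of indices in it. The output that the algorithm would produce from these answers is a function of $(\tau_a)_{a\in J}$. Call its tag $\sigma$.

For $b\notin J$, the vector $\tau_b$ is independent of $(\sigma,(\tau_a)_{a\ne b})$, and these $m$ vectors span a proper subspace of $\mathbb{R}^{m+1}$. Almost surely $\tau_b$ is outside this subspace, and then $\lambda_b=0$ in every representation $\sigma=\sum_a\lambda_a\tau_a$. Take the union over all sequences and all $b$.
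\end{proof}

Next we show that a linear function often likes a decoy as much as the corresponding prize. Given a query $w$, order $A$ by decreasing $w_i$, breaking ties by index. Let $U_1$ consist of the first $\theta Ng/2$ elements, and $U_2$ of the first $Ng/2$. Call $O$ \emph{typical} for $w$ if $|O\cap U_1|\le\theta g$ and $|O\cap U_2|\le3g/4$.

\begin{lem}\label{lem:exch}
For fixed $w$, the set $O$ is typical with probability at least $1-2e^{-\theta g/6}$. For every typical $O$ and every $\tau$, at least a third of the values of $\pi$ satisfy $\max_{x\in Q(\omega)}\ip{w}{x}\ge\ip{w}{p(\omega)}$.
\end{lem}
\begin{proof}
The two intersection sizes are sums of $g$ independent indicators, with means $\theta g/2$ and $g/2$. The Chernoff and Hoeffding bounds give failure probabilities at most $e^{-\theta g/6}$ and $e^{-g/8}$.

If a fraction $\phi$ of the groups have at least $g/4$ elements in $U_2$, then $\phi+(1-\phi)/4\ge\frac12$. So $\phi\ge\frac13$. Let $A_\pi$ be such a group, and list a typical $O$ in the order above. Keep its first $\theta g$ elements, as $\zeta$. The next $(\frac34-\theta)g$ elements are outside $U_1$. Replace them by the same mass $\chi$ spread uniformly over $U_1$, which puts at most $2/(\theta N)$ on each element. The last $g/4$ elements are outside $U_2$. Replace them by $g/4$ elements of $A_\pi\cap U_2$, as $\xi$. Both replacements move mass to earlier elements, so the linear objective does not decrease.
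\end{proof}

\begin{lem}\label{lem:hidden}
The algorithm, run on $P$, receives the prize with probability at most $3T/M+2Te^{-\theta g/6}$.
\end{lem}
\begin{proof}
Let $w_1,\ldots,w_T$ be the queries of the run on $P^-$. They are independent of $\omega_0$. The run on $P$ agrees with this run until the prize is returned. So the prize is returned exactly when
\begin{equation}\label{eq:beat}
\ip{w_j}{p(\omega_0)}>\max_{x\in P^-}\ip{w_j}{x}\quad\text{for some }j.
\end{equation}
Let $H$ be the event that (\ref{eq:beat}) holds and $O_0$ is typical for all the $w_j$. By Lemma~\ref{lem:exch}, it suffices to show that $\Pr(H)\le3T/M$.

Consider a third run, on $P^+=\conv(P^-\cup Q(\omega_0))$ with the lexicographic oracle. It agrees with the run on $P^-$ until an answer lies in $Q(\omega_0)$. The event $H$ does not involve $\pi_0$. Condition on everything but $\pi_0$, suppose that $H$ holds, and take the first $j$ in (\ref{eq:beat}). By Lemma~\ref{lem:exch}, with probability at least $\frac13$ some point of $Q(\omega_0)$ is strictly better for $w_j$ than all of $P^-$. In that case one of the first $j$ answers of the third run lies in $Q(\omega_0)$.

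The third run therefore meets $Q(\omega_0)$ with probability at least $\Pr(H)/3$. On the other hand, that run is symmetric in the $M+1$ seeds, and the decoys are almost surely disjoint because their tags differ. So the same probability is at most $T/(M+1)$.
\end{proof}

\subsubsection{Bounding the value of a sparse combination from above}
Call $\omega_1,\ldots,\omega_M$ \emph{balanced} if every $l\in[N]$ lies in $S_b$ for at most $\theta g/32$ indices $b$, and every $S_b$ contains $\pi_a$ for at most $\theta g/32$ indices $a$. Each of these $N+M$ counts is binomial with mean $Mg/N\le\theta^2g\le\theta g/256$. A binomial variable $X$ satisfies $\Pr(X\ge r)\le2^{-r}$ for $r\ge6\,\mathbb{E}X$. Hence
\begin{equation}\label{eq:bal}
\Pr(\text{not balanced})\le(N+M)\,2^{-\theta g/32}.
\end{equation}

\begin{lem}\label{lem:value}
Suppose that the seeds are balanced. If $x$ is in the convex hull of $x^\circ$ and at most $T$ of the decoys $Q(\omega_1),\ldots,Q(\omega_M)$, then
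\[
F(x)\le(1-h)\Big(\frac14-2^{-17}\frac gT\Big)\frac g3.
\]
\end{lem}
\begin{proof}
Write $x=(1-t)x^\circ+\sum_a\lambda_ax^a$, where $t=\sum_a\lambda_a\le1$, the sum has at most $T$ terms, and $x^a\in Q(\omega_a)$ has parts $\xi^a,\zeta^a,\chi^a$. With $z=\sum_a\lambda_a\one_{S_a}$,
\begin{equation}\label{eq:split}
F(x)=(1-h)(1-t)\sum_lC_l(u)+\sum_lz_lC_l(u).
\end{equation}
Let $r_a=g\lambda_a/12$, which is the mass that $\xi^a$ contributes to $u$. Put $d_a=r_a\min\{1,r_a\}$ and $d=\sum_ad_a$. We show that the first sum in (\ref{eq:split}) loses a multiple of $d$, and that the second recovers little of this loss.

\emph{The first sum.} Put $m=g/4\ge4$. By Bernoulli's inequality,
\[
C_{\pi_a}(\lambda_a\xi^a/3)\le\psi(r_a),\qquad\psi(r)=1-(1-r/m)^m\le\min\{1,r\}.
\]
For $r\le1$, three terms of inclusion-exclusion give $\psi(r)\le r-\frac{r^2}{2}(1-\frac1m)(1-\frac r3)\le r-\frac{r^2}{4}$. For $1\le r\le m$, concavity gives $\psi(r)\le r\psi(1)\le\frac34r$. Thus $\psi(r_a)\le r_a-d_a/4$.

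Each $C_l$ is DR-submodular and vanishes at $\zero$, so it is subadditive. It is also at most the mass in $A_l$. Writing $\zeta(A_l)=\sum_{i\in A_l}\zeta_i$, we get
\begin{equation}\label{eq:sub}
C_l(u)\le\sum_{a:\,\pi_a=l}\psi(r_a)+\sum_a\frac{\lambda_a}{3}\zeta^a(A_l)+\sum_a\frac{\lambda_a}{3}\chi^a(A_l).
\end{equation}
Summing over $l$ gives $\sum_lC_l(u)\le gt/3-d/4$.

\emph{The second sum.} Multiply (\ref{eq:sub}) by $z_l$ and sum over $l$. We use balance and the inequality $r_b\min\{1,r_a\}\le\max\{d_a,d_b\}\le d_a+d_b$. The terms with $\psi$ contribute
\[
\sum_{a,b:\,\pi_a\in S_b}\lambda_b\psi(r_a)\le\frac{12}{g}\sum_{a,b:\,\pi_a\in S_b}(d_a+d_b)\le\frac{12}{g}\cdot\frac{2\theta g}{32}\,d\le\theta d.
\]
Since $z\le\one$, a term $\zeta^a$ with $r_a>1$ contributes at most $\lambda_a\theta g/3=4\theta d_a$. The terms $\zeta^a$ with $r_a\le1$ together contribute at most
\[
\frac13\sum_{a:\,r_a\le1}\sum_b\lambda_a\lambda_b|S_a\cap S_b|\le\frac{48}{g^2}\sum_{a,b}(d_a+d_b)|S_a\cap S_b|\le\frac{48}{g^2}\cdot\frac{2\theta g^2}{32}\,d=3\theta d.
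\]
The terms $\chi^a$ put mass at most $2g/(3\theta N)$ in each group, and $\|z\|_1\le g$. Altogether,
\[
\sum_lz_lC_l(u)\le8\theta d+\frac{2g^2}{3\theta N}.
\]

\emph{Combining the two.} Let $\Delta=3d/g\le t/4$. Our parameters satisfy $8\theta\le(1-h)/32$ and $2/(\theta N)\le(1-h)2^{-17}/T$. So (\ref{eq:split}) gives
\[
\frac{3F(x)}{(1-h)g}\le\Gamma+2^{-17}\frac gT,\qquad\Gamma=t(1-t)-\frac{(1-t)\Delta}{4}+\frac{\Delta}{32}.
\]
It remains to show that $\Gamma\le\frac14-2^{-16}g/T$. If $t\notin[\frac14,\frac34]$, then $\Gamma\le\frac{3}{16}+\frac{1}{128}$, which suffices because $g\le T$. If $t\in[\frac14,\frac34]$, then $\Gamma\le\frac14-\Delta/32$ and $g/48\le\sum_ar_a\le T$. By the Cauchy--Schwarz inequality,
\[
d\ge\sum_a\frac{r_a^2}{1+r_a}\ge\frac{(\sum_ar_a)^2}{T+\sum_ar_a}\ge\frac{g^2}{4608\,T}.
\]
Hence $\Delta/32\ge g/(49152\,T)\ge2^{-16}g/T$.
\end{proof}

\subsubsection{Lower bounds on the number of calls}
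\begin{thm}\label{thm:lower}
For every $h\in[0,1)$ there is $c\in(0,1)$ such that the following hold for $n\ge4$.
\begin{enumerate}[(a)]
\item If $\sqrt n\le T\le cn/\ln n$, then $T$ calls cannot beat $\frac{1-h}{4}-\frac{cn}{T^2}$.
\item For every $T$, $T$ calls cannot beat $8T/\sqrt n$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) By Lemma~\ref{lem:hidden} and (\ref{eq:bal}), the probability that the prize is returned or the seeds are not balanced is at most
\[
0.003+2Te^{-\theta g/6}+(N+M)\,2^{-\theta g/32}.
\]
By (\ref{eq:par}), this is below $0.01$ when $c$ is small. Apply Lemma~\ref{lem:tag} to the prize and the $M$ decoys, conditionally on all the $O_a$ and $\pi_a$. Outside the event above and a null set, a feasible output satisfies the hypothesis of Lemma~\ref{lem:value}. As $F^*\ge g/3$ and $g\ge n/(8\Lambda T)$, the claim holds once $c\le(1-h)2^{-20}/\Lambda$.

(b) Take $N=\lfloor\sqrt n/2\rfloor$ groups of size $N$, one extra coordinate, and $N+1$ tag coordinates. Let $F=\sum_lC_l(u)$. Let $P$ be the convex hull of $x^\circ=(\zero,h,\zero)$ and the points $(\one_{A_l},h,\tau_l)$, with independent uniform tags and the lexicographic oracle. The average of these $N$ points has value $N(1-(1-1/N)^N)\ge N/2\ge\sqrt n/8$. By Lemma~\ref{lem:tag}, a feasible output almost surely meets at most $T$ groups, so its value is at most $T$.
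\end{proof}

Since $1/T\le n/T^2$ for $T\le n$, Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) prove (\ref{eq:main}).

\begin{cor}
Fix $h\in[0,1)$, and let $n\ge4$ and $\frac{\ln^2n}{n}\le\eps\le\frac{1-h}{5}$. Under (i)--(iv), the number of calls needed to reach the ratio $\frac{1-h}{4}-\eps$ with probability at least $\frac12$ is $\Theta(\sqrt{n/\eps})$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, let $T=\lfloor c\sqrt{n/\eps}\rfloor\le cn/\ln n$. If $T\ge\sqrt n$, then $cn/T^2>\eps$, and $T$ calls are too few by Theorem~\ref{thm:lower}(a). Otherwise $\sqrt{n/\eps}=O(\sqrt n)$. The target ratio is at least $\frac{1-h}{20}$, so it takes $\Omega(\sqrt n)$ calls by Theorem~\ref{thm:lower}(b).
\end{proof}

Finally, the threshold that \citet{MF} prove for a hidden objective is also the threshold for a known one.

\begin{thm}\label{thm:exp}
There is an absolute constant $c'>0$ with the following property. Let $0<\eps\le1-h$, $n\ge2$, $c'\eps^2n\ge\ln n$ and $T\le e^{c'\eps^2n}$. Then $T$ calls cannot beat $\frac{1-h}{4}+\eps$, even for $F(u,y)=\sum_{l=1}^{\lfloor n/2\rfloor}u_l(1-y_l)$.
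\end{thm}
\begin{proof}
Put $N=\lfloor n/2\rfloor$, $g=\lfloor\eps N/203\rfloor$, $\delta=g/N$ and $\ell=\lfloor\delta g\rfloor$. For small $c'$ we have $\ell=\Theta(\eps^2n)$, with absolute constants. Let $P^-$ be the convex hull of $x^\circ=(\zero,h\one)$ and the polytope
\[
\big\{(u,\one-z):\ u,z\in[0,1]^N,\ \|u\|_1\le g,\ \|(z-2\delta\one)^+\|_1\le\ell\big\}.
\]
Let $S$ be a uniform $g$-subset of $[N]$. Form $P$ by adding the prize $(\one_S,\one-\one_S)$, of value $g$. The oracle is defined as before.

Fix a query, and let $a_l$ be the negative of its coefficient on $y_l$. Relabel so that $a_1\ge\cdots\ge a_N$. Sampling without replacement does not increase exponential moments \citep[Theorem 4]{H}. So for each $m$,
\[
\Pr\big(|S\cap[m]|\ge2\delta m+\ell/2\big)\le e^{(e-1)\delta m-2\delta m-\ell/2}\le e^{-\ell/2}.
\]
Suppose that none of these $N$ events occurs. Where $a_l>0$, set $z_l=1$ if $l\le\ell$ and $z_l=2\delta$ otherwise. Elsewhere set $z_l=0$. For every $m$ with $a_m>0$,
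\[
\sum_{l\le m}z_l\ge\min\{m,\,2\delta m+\ell/2\}\ge|S\cap[m]|.
\]
Summation by parts gives $\ip{a}{z}\ge\ip{a}{\one_S}$, so $(\one_S,\one-z)\in P^-$ is as good as the prize. Therefore, except with probability $TNe^{-\ell/2}\le0.005$, the run on $P$ agrees with the run on $P^-$. The output $(u,y)$ of that run does not depend on $S$.

Suppose that this output is in $P$, with weight $1-t$ on $x^\circ$ and weight $\lambda$ on the prize. Then $u\ge\zero$, $\|u\|_1\le tg$ and $\ip{u}{\one_S}\ge\lambda g$. Since $\mathbb{E}\ip{u}{\one_S}\le\delta g$, Markov's inequality excludes $\lambda>200\delta$ except with probability $0.005$. In the remaining case,
\[
F(u,y)\le\big((1-h)(1-t)+\lambda+2\delta\big)tg+\ell\le\Big(\frac{1-h}{4}+203\delta\Big)g\le\Big(\frac{1-h}{4}+\eps\Big)F^*.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}
Multilinearity cannot be dropped from Theorem~\ref{thm:upper}. In the proof of Theorem~\ref{thm:lower}(b), shrink each group to one coordinate and use the DR-submodular function $\sum_l\big(1-(1-u_l)^N\big)$. Then $N=\Theta(n)$ groups fit, and the same argument shows that every constant ratio takes $\Omega(n)$ calls.

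Three questions remain. First, Theorem~\ref{thm:lower}(a) shows that the exact ratio $\frac{1-h}{4}$ takes $\Omega(n/\ln n)$ calls. Is the logarithm necessary? Second, that theorem bounds the probability of success, not the expected value. Can an algorithm do better in expectation? Third, Algorithm~\ref{alg} evaluates gradients outside $P$. Can the rate $n/T^2$ be reached, for $\zero\in P$, with gradients at feasible points only?

\end{document}
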